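# The Maratos effect is transient in line search SQP methods for optimization with general equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonsmooth exact penalty function can reject the full SQP step arbitrarily close to a solution. Because of this phenomenon, the Maratos effect, second-order corrections, nonmonotone tests or other merit functions are usually considered necessary for fast local convergence. We show that along the iterates of a line search method the effect is transient. Our main result concerns the unmodified method, with exact Hessians, least-squares multipliers and monotone Armijo backtracking on the exact penalty function. Near a generic solution and for almost every starting point, only finitely many full steps are rejected, so the convergence is Q-quadratic. Examples show that neither "generic" nor "almost every" can be omitted. For arbitrary superlinearly convergent directions, and with no exceptional set, we also prove that exact line search converges superlinearly over a fixed number of steps, and that two additional trial step lengths give Q-superlinear convergence. In contrast, composite-step methods that shorten only the horizontal step can converge at best linearly from an open set of starting points.

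## 1 Introduction

Sequential quadratic programming (SQP) is one of the main approaches to constrained optimization (see, e.g., [1, 2]). Its classical globalization, due to Han [3] and Powell [4], is a line search on a nonsmooth exact penalty function. Maratos [5] observed that this function may increase along a full SQP step, however close the iterate is to a solution. Many remedies have been developed since. They include second-order corrections [6, 7], the watchdog technique and nonmonotone line searches [8, 9], and acceptance tests that involve the Lagrangian [10–12]. Recent examples are the modified line search condition of Berahas et al. [13] and the sequential cubic method of Dimou and O'Neill [14], which obtains quadratic convergence through second-order corrections.

All these remedies change the search path or the acceptance test. However, the standard examples that motivate them exhibit *points* at which the full step is rejected. They do not show that the *iterates* keep visiting such points. For trust region methods this can happen, as Yuan [15] showed for a nonsmooth problem. The question also arises in the scalable sequential adaptive cubic regularization algorithm $\mathrm{SSARC_qK}$ of Pei et al. [16]. That algorithm reaches its iteration limit on a two-dimensional problem of Powell [17], and its authors leave the Maratos effect and local convergence for future research. After a rejection, $\mathrm{SSARC_qK}$ keeps its vertical step and shortens only the horizontal step. This leads us to ask whether slow convergence is caused by the penalty function or by the way in which steps are shortened.

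We show that if the whole step is shortened, the monotone exact penalty function is compatible with fast convergence. At a solution that satisfies the linear independence constraint qualification and the second-order sufficient condition, we prove the following.

- With exact line search, a full step is taken at least once in every $K$ iterations, for a fixed $K$. This holds for all superlinearly convergent directions, including quasi-Newton and inexact ones (Theorem 1).
- For the same directions, backtracking with two additional trial step lengths converges Q-superlinearly (Theorem 2).
- With Newton directions and plain Armijo backtracking, only finitely many full steps are rejected for almost every nearby starting point. The derivatives of order at most three at the solution only have to avoid a proper algebraic set (Theorem 3, the main result).

To our knowledge, no such rate results were previously available for a monotone line search on the exact penalty function along the uncorrected SQP direction.

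It is well known that the full step is accepted when the constraint violation is large compared with the squared step length (cf. [2, Ch. 17]). Our starting observation is that shortened steps expand this ratio. It can stay bounded only if the step lengths are the digits of a greedy expansion, in the spirit of Rényi [18]. To exclude infinitely many returns of the effect, we combine bounds on orders of vanishing, volume estimates and the Borel–Cantelli lemma. This strategy comes from equidistribution theory in complex dynamics [19, 20]. We prove the real, piecewise smooth version that is needed here.

Section 2 describes the algorithm and its step length rules. Local convergence is analyzed in Section 3. Section 4 contains the examples, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$, $|\cdot|$ for an arbitrary norm on $\mathbb R^p$, and $|\cdot|_*$ for its dual. The closed ball of radius $t$ about the origin is $\mathbb B(t)$, and $\operatorname{vol}$ is Lebesgue measure.

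## 2 Development of the algorithm

We study the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c(x)=0, \tag{1}
$$
where $c:\mathbb R^n\to\mathbb R^p$ and $1\le p<n$. Let $g$ be the gradient of $f$, let $J$ be the Jacobian of $c$, and let $L(x,s):=f(x)-s^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$.

The search direction $d_k$ always satisfies
$$
c_k+J_kd_k=0. \tag{2}
$$
The basic example is the *Newton direction* $d(x)$, defined by
$$
B(x)d-J(x)^Ts^+=-g(x),\qquad J(x)d=-c(x). \tag{3}
$$
Here $B(x):=\nabla_{xx}^2L(x,s(x))$, and $s(x):=(JJ^T)^{-1}Jg$ is the least-squares multiplier, as in the implementation of [16].

The merit function is $\phi(x,\mu):=f(x)+\mu|c(x)|$. Fix $\eta\in(0,\frac12)$ and $\gamma\in(0,1)$. A step length $\alpha$ is *acceptable* if it satisfies the Armijo condition
$$
\phi(x_k+\alpha d_k,\mu_k)\le\phi(x_k,\mu_k)-\eta\alpha\Delta_k,\qquad \Delta_k:=\mu_k|c_k|-g_k^Td_k. \tag{4}
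$$

Two of our step length rules are classical. The third uses two additional trial values. Define
$$
\theta(\alpha):=\frac{\alpha^2}{1-\alpha},\qquad \delta_k:=\frac{\|d_k\|^2}{|c_k|}\in(0,\infty].
$$
The function $\theta$ increases from $0$ to $\infty$ on $[0,1)$. Let $\hat\alpha_k$ solve $\theta(\hat\alpha_k)=|c_k|/|c(x_k+d_k)|$, and omit it if the denominator vanishes. Let
$$
\bar\alpha_k:=\begin{cases}1-\delta_k,&\text{if }\delta_k\le\frac1{10}\text{ and }|c(x_k+d_k)|<\frac12\|d_k\|^2,\\ 1,&\text{otherwise.}\end{cases} \tag{5}
$$

**Algorithm 1** (line search SQP). While $x_k$ is not a KKT point:

1. Compute $d_k$ satisfying (2), and choose a penalty parameter $\mu_k$.
2. Choose $\alpha_k$ by one of the following rules, the same for all $k$.
   - **Rule B (backtracking).** Take the largest acceptable number among $1,\gamma,\gamma^2,\dots$
   - **Rule E (exact).** Take $1$ if it is acceptable. Otherwise take a minimizer of $\phi(x_k+\alpha d_k,\mu_k)$ over $[0,1]$.
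   - **Rule S (safeguarded).** Take $\bar\alpha_k$ if it is acceptable. Otherwise take the largest acceptable number among $\hat\alpha_k,\gamma,\gamma^2,\dots$
3. Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$.

An iteration is a *rejection* if its first trial value is not acceptable. That value is $1$ for Rules B and E, and $\bar\alpha_k$ for Rule S. Note that Rule S solves no additional linear system and stays on the ray through $d_k$.

## 3 Local convergence

In this section, we analyze Algorithm 1 near a solution $x_*$. Subsection 3.1 describes long sequences of rejections. Rules E and S are treated in Subsection 3.2, and Rule B in the remaining three subsections. We suppose that $x_k\ne x_*$ for all $k$, and we use the following assumptions.

**(A1)** The functions $f$ and $c$ are $C^2$ near $x_*$, and $c(x_*)=0$. The matrix $J_*:=J(x_*)$ has full row rank, $g(x_*)=J_*^Ts_*$, and $H_*:=\nabla^2_{xx}L(x_*,s_*)$ is positive definite on $\ker J_*$.

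**(A2)** $\mu_k\in[\mu_-,\mu_+]$ for all $k$, where $\mu_->|s_*|_*$.

**(A3)** $x_k\to x_*$ and $\omega_k:=\|x_k+d_k-x_*\|/\|x_k-x_*\|\to0$.

**(A4)** The functions $f$ and $c$ are $C^\infty$ near $x_*$, and $d_k$ is the Newton direction (3).

Assumption (A3) is the usual setting for the Maratos effect. It covers convergent quasi-Newton iterations that satisfy the condition of Boggs, Tolle and Wang [21]. It also covers the shifted CG-Lanczos directions of [16] with a full vertical step, provided that $x_k\to x_*$, the Hessians tend to $H_*$, the shifts tend to zero and the residuals are $o(\|x_k-x_*\|)$.

### 3.1 Preliminary results

Translate coordinates so that $x_*=0$, and define
$$
L_*(x):=L(x,s_*),\quad P_\mu(z):=s_*^Tz+\mu|z|,\quad \chi(u):=\tfrac12u^TH_*u,\quad Q(u):=\tfrac12\nabla^2c(0)[u,u].
$$
Then $\phi(x,\mu)=L_*(x)+P_\mu(c(x))$. By (A2), $P_\mu$ is sublinear and lies between two fixed positive multiples of $|\cdot|$.

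A *state* is a triple $(x,d,\mu)$ with $x\neq0$, $c(x)+J(x)d=0$ and $\mu\in[\mu_-,\mu_+]$. For a state we put
$$
t:=\|x\|,\quad \omega:=\frac{\|x+d\|}{t},\quad u:=\frac xt,\quad r:=\frac{c(x)}{t^2},\quad q:=Q(u),\quad \chi:=\chi(u),\quad P:=P_\mu .
$$
Its *size* is $\max\{t,\omega\}$. The symbol $o(1)$ denotes a quantity that tends to zero with the size, uniformly in all other variables. Finally, let
$$
\psi(\alpha):=(1-\alpha)^2\chi+P\big((1-\alpha)r+\alpha^2q\big),
$$
$$
A(\alpha):=-\alpha(2-2\eta-\alpha)\chi+P\big((1-\alpha)r+\alpha^2q\big)-(1-\eta\alpha)P(r). \tag{6}
$$

The first lemma expresses the line search in these variables.

**Lemma 1.** *Let Assumptions (A1) and (A2) hold. For $\alpha\in[0,1]$,*
$$
x+\alpha d=t\big((1-\alpha)u+o(1)\big),\qquad c(x+\alpha d)=t^2\big((1-\alpha)r+\alpha^2(q+o(1))\big), \tag{7}
$$
$$
\phi(x+\alpha d,\mu)-\phi(x,\mu)=t^2\big(\psi(\alpha)-\psi(0)+\alpha\,o(1)\big). \tag{8}
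$$
*The left side of (4) minus its right side equals $t^2(A(\alpha)+\alpha\,o(1))$.*

*Proof.* We have $d=-t(u+o(1))$, so Taylor's theorem and (2) give (7). Since $\nabla L_*(x)=t(H_*u+o(1))$, we also have
$$
L_*(x+\alpha d)-L_*(x)=t^2\big((\alpha^2-2\alpha)\chi+\alpha\,o(1)\big).
$$
The functions $P_\mu$ are uniformly Lipschitz, so (8) follows. From $g=\nabla L_*+J^Ts_*$ and (2),
$$
\Delta=-\nabla L_*(x)^Td+P(c(x))=t^2\big(2\chi+P(r)+o(1)\big).
$$
Adding $\eta\alpha\Delta$ to (8) gives the last assertion. ∎

The next lemma locates the rejections and bounds the step lengths.

**Lemma 2.** *Let Assumptions (A1) and (A2) hold. There are constants $R\ge20$ and $\chi_{\min},q_{\min},\alpha_{\min}>0$ such that the following hold in every state of sufficiently small size.*

1. *If $|r|\le R$, then $\|J_*u\|=O(t)$ and $\chi\ge\chi_{\min}$.*
2. *At a rejection, $|r|\le R/3$ and $|q|\ge q_{\min}$.*
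3. *The chosen step length lies in $[\alpha_{\min},1-\alpha_{\min}]$ at a rejection, and also whenever it differs from $1$ and $|r|\le R$.*

*Proof.* By sublinearity,
$$
A(\alpha)/\alpha\le-(2-2\eta-\alpha)\chi-(1-\eta)P(r)+\alpha P(q). \tag{9}
$$
Since $\chi$ and $P(q)$ are bounded, we can choose $R\geq 20$ so that the right side is at most $-1$ when $|r|\ge R/3$. In that case every $\alpha\in(0,1]$ is acceptable.

Let $|r|\le R$. Then $c(x)=J_*x+O(t^2)$ gives $\|J_*u\|=O(t)$, and part 1 follows from (A1). By (9), an unacceptable $\alpha$ satisfies $\alpha P(q)\ge\frac12(1-2\eta)\chi_{\min}$. This proves part 2. It also shows that all step lengths up to some constant $\alpha_{\rm acc}\in(0,1)$ are acceptable.

For Rule B, part 3 now follows because a shortened step lies in $[\gamma\alpha_{\rm acc},\gamma]$. For Rule S, we note in addition that $\delta\ge1/(2R)$ when $|r|\le R$, and that $\theta(\hat\alpha)\le2R/q_{\min}$ at a rejection.

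Consider a rejection under Rule E. The minimizer decreases $\phi$ by at least $\eta\alpha_{\rm acc}\chi_{\min}t^2$, whereas (8) is $O(\alpha t^2)$. Hence the minimizer is bounded away from $0$. Next,
$$
\psi(\alpha)\le\bar\psi(\alpha):=(1-\alpha)^2\chi+(1-\alpha)P(r)+\alpha^2P(q),
$$
with equality at $\alpha=1$. The rejection gives $P(q)\ge(1-\eta)P(r)+(1-2\eta)\chi-o(1)$. Therefore
$$
\bar\psi'(1)=2P(q)-P(r)\ge(1-2\eta)\chi_{\min}.
$$
Since $\bar\psi''$ is bounded, $\psi(1)-\min_{[0,1]}\psi$ is bounded below by a positive constant. As $\psi$ is uniformly Lipschitz, (8) shows that the minimizer is bounded away from $1$. ∎

A *run* is a string of consecutive iterations that begins with a rejection and satisfies $|r_k|\le R$ and $\alpha_k\ne1$ throughout. Its size is the largest size of its states. For Rules B and E, a run of small size is simply a string of consecutive rejections. By (7) and Lemma 2, one iteration of a run gives
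$$
u^+=u+o(1),\qquad r^+=\frac{r}{1-\alpha}+\frac{\alpha^2}{(1-\alpha)^2}\,q+o(1). \tag{10}
$$

Suppose that we have a sequence of runs whose lengths tend to infinity and whose sizes tend to zero. Number the iterations of each run from $0$. Along a diagonal subsequence, $u_i,r_i,\alpha_i,\mu_i$ converge for every $i\ge0$. We call the limit a *limit run*. The following lemma shows that a limit run is described by one scalar sequence.

**Lemma 3.** *Let Assumptions (A1) and (A2) hold. In a limit run, $u_i=u$ is constant, $q=Q(u)\ne0$, and $r_i=-\rho_iq$, where*
$$
\rho_i=\theta(\alpha_i)+(1-\alpha_i)\rho_{i+1},\qquad \theta(\alpha_i)<\rho_i\le R/q_{\min}. \tag{11}
$$
*At iteration $i$, the limiting function $\psi$ is strictly decreasing on $\{\alpha\in[0,1):\theta(\alpha)\le\rho_i\}$, and $A(\alpha)<0$ for every positive $\alpha$ in this interval.*

*Proof.* By (10), $u_i$ is constant, and $|q|\ge q_{\min}$ by Lemma 2. The limit of (10) can be written as $r_i=(1-\alpha_i)r_{i+1}-\theta(\alpha_i)q$. The $r_i$ are bounded and $\alpha_i\ge\alpha_{\min}$. Iterating the identity therefore gives $r_i=-\rho_iq$ with
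$$
\rho_i=\sum_{j\ge i}\theta(\alpha_j)\prod_{l=i}^{j-1}(1-\alpha_l).
$$
This proves (11). If $\theta(\alpha)\le\rho_i$, then
$$
P\big((1-\alpha)r_i+\alpha^2q\big)=\big((1-\alpha)\rho_i-\alpha^2\big)P(-q).
$$
This expression decreases in $\alpha$ and is at most $(1-\alpha)P(r_i)$. Since $\chi>0$, both remaining assertions follow from the definitions of $\psi$ and $A$. ∎

### 3.2 Exact and safeguarded line searches

By (11), every step of a limit run stops short of the point where $\theta(\alpha)=\rho_i$. Rules E and S do not allow this.

**Lemma 4.** *Let Assumptions (A1) and (A2) hold, and let Rule E or Rule S be used. There is an integer $K$ such that every run of sufficiently small size has fewer than $K$ iterations.*

*Proof.* Otherwise a limit run exists. Define $\hat\alpha$ by $\theta(\hat\alpha)=\rho_0$, so that $\alpha_0<\hat\alpha$ by (11).

Under Rule E, (8) shows that $\alpha_0$ minimizes $\psi$ on $[0,1]$. This is impossible because $\psi$ is strictly decreasing on $[0,\hat\alpha]$.

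Under Rule S, the additional trial values at the first iteration of the approximating runs tend to $\hat\alpha$, by (7). Since $A(\hat\alpha)<0$, they are eventually acceptable. That iteration is a rejection, so $\alpha_0\ge\hat\alpha$, a contradiction. ∎

**Theorem 1.** *Let Assumptions (A1)–(A3) hold, and let Rule E be used. There is an integer $K$, independent of the starting point and the directions, such that eventually one of any $K$ consecutive iterations has $\alpha_k=1$. Hence*
$$
\|x_{k+K}-x_*\|=o(\|x_k-x_*\|).
$$
*If $\omega_k=O(\|x_k-x_*\|)$, then $\|x_{k+K}-x_*\|=O(\|x_k-x_*\|^2)$.*

*Proof.* The first assertion is Lemma 4. The rates follow from
$$
t_{k+1}\le(1-\alpha_k+\alpha_k\omega_k)t_k. \tag{12}
$$
Indeed, $t_k$ is eventually nonincreasing, and a full step multiplies it by $\omega_k$. ∎

The trial value $\bar\alpha_k$ also prevents new runs from starting.

**Theorem 2.** *Let Assumptions (A1)–(A3) hold, and let Rule S be used. Then there are only finitely many rejections, $\alpha_k\to1$, and $x_k\to x_*$ Q-superlinearly. If $\omega_k=O(\|x_k-x_*\|^\zeta)$ with $0<\zeta<1$, then $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^{1+\zeta})$.*

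*Proof.* Put $\pi_k:=t_{k+1}/t_k$, and note that $1/\delta_k=(1+o(1))|r_k|$.

Suppose that $k$ is large, $\delta_k\le\frac1{10}$, and iteration $k$ is not a rejection. If $\bar\alpha_k=1$, then $|c_{k+1}|\ge\frac12\|d_k\|^2$ by (5). Otherwise (7) gives
$$
c_{k+1}=\delta_kc_k+\bar\alpha_k^2\,c(x_k+d_k)+o(t_k^2),
$$
where $|\delta_kc_k|=\|d_k\|^2$ and $|c(x_k+d_k)|<\frac12\|d_k\|^2$. In both cases $|c_{k+1}|\ge(\frac12-o(1))t_k^2$. Together with (12), this yields
$$
\pi_k\le\delta_k+\omega_k,\qquad \delta_{k+1}\le3\pi_k^2\le\tfrac35\delta_k+6\omega_k^2. \tag{13}
$$

There are two cases. Suppose first that $\delta_k\le2/R$ for arbitrarily large $k$. At such an iteration $|r_k|>R/3$, so it is not a rejection, and (13) gives $\delta_{k+1}\le2/R$. By induction, there are no further rejections, $\delta_k\to0$ and $\pi_k\to0$. Moreover, $\pi_{k+1}\le3\pi_k^2+\omega_{k+1}$. If $\omega_k\le Ct_k^\zeta$, then $z_k:=\pi_k/t_k^\zeta$ satisfies $z_{k+1}\le3\pi_k^{1-\zeta}z_k+C$ and is therefore bounded. All assertions hold in this case.

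Suppose instead that $\delta_k>2/R$, and hence $|r_k|\le R$, for all large $k$. By Lemma 4, a late rejection $k$ is followed within $K$ iterations by a first index $j$ with $\alpha_j=1$. By (10), $u_j=u_k+o(1)$. Thus $|c_{j+1}|\ge(q_{\min}-o(1))t_j^2$ and $\delta_{j+1}=O(\omega_j^2)$, a contradiction. So there are only finitely many rejections. If $\delta_k\le\frac1{10}$ for some sufficiently large $k$, then (13) gives $\delta_k\to0$, again a contradiction. Hence $\alpha_k=1$ for all large $k$, and the assertions follow. ∎

### 3.3 Runs under backtracking

For the rest of Section 3, Rule B is used and Assumptions (A1), (A2) and (A4) hold. Let $N(x):=x+d(x)$. The system (3) is equivalent to
$$
B(x)N(x)-J(x)^T(s^+-s_*)=B(x)x-\nabla L_*(x),\qquad J(x)N(x)=J(x)x-c(x). \tag{14}
$$
Its matrix is nonsingular near $0$. Also, $s(x)-s_*=Yx+O(\|x\|^2)$ with $Y:=(J_*J_*^T)^{-1}J_*H_*$. Hence $N$ is smooth and
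$$
N(x)=G(x)+O(\|x\|^3),
$$
where the homogeneous quadratic map $G$ is determined by
$$
J_*G(u)=Q(u),\qquad H_*G(u)-\tfrac12\nabla^3L_*(0)[u,u]+\sum_{i=1}^p(Yu)_i\nabla^2c_i(0)u\in\operatorname{range}J_*^T. \tag{15}
$$

In particular, $\omega=O(t)$. Let $U=\mathbb B(\bar t)$ be a small ball, which we shrink finitely many times below. By (12) and Lemma 2, iterates that start in $U$ stay in $U$ and converge to $0$. Rejections occur only in
$$
W:=\{x\in U:\ |c(x)|\le R\|x\|^2\}.
$$
On $W$ we have $\|J_*x\|=O(\|x\|^2)$. Therefore
$$
\operatorname{vol}(W\cap\mathbb B(t))\le Ct^{n+1}\qquad\text{for all }t>0. \tag{16}
$$

Let $\mathcal A$ be the finite set of powers of $\gamma$ in $[\alpha_{\min},\gamma]$. Put $T_\alpha(x):=(1-\alpha)x+\alpha N(x)$. For a word $w=(\alpha_0,\dots,\alpha_{l-1})$ over $\mathcal A$, define
$$
T_w:=T_{\alpha_{l-1}}\circ\dots\circ T_{\alpha_0},\qquad \tau_w:=\prod_{i<l}(1-\alpha_i).
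$$
Let $\mathcal W$ consist of the empty word and the words of step lengths of all finite runs in $U$, for all penalty parameters allowed by (A2). The next lemma shows that few words occur.

**Lemma 5.** *If $U$ is small enough, then $\Sigma:=\sum_{w\in\mathcal W}\tau_w<\infty$.*

*Proof.* Let $\theta_{\min}$ be the least value of $\theta$ on $\mathcal A$. Consider the following greedy procedure for a number $\rho\ge0$. If $\rho<\theta_{\min}$, stop. Otherwise output the largest $\alpha\in\mathcal A$ with $\theta(\alpha)\le\rho$, replace $\rho$ by $(\rho-\theta(\alpha))/(1-\alpha)$, and repeat.

In a limit run, $\alpha_i$ is the largest letter with $\theta(\alpha_i)\le\rho_i$. Indeed, by Lemma 3 a larger such letter would be acceptable in the approximating runs, and Rule B would have preferred it.

Let $\mathcal G$ be the set of finite initial words of limit runs. Fix $w=(\alpha_0,\dots,\alpha_{l-1})\in\mathcal G$ and a corresponding limit run. For $y\in[0,\theta_{\min})$, put
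$$
\rho_l':=y,\qquad \rho_i':=\theta(\alpha_i)+(1-\alpha_i)\rho'_{i+1}\quad(i<l).
$$
Since $y<\rho_l$, (11) gives $\theta(\alpha_i)\le\rho_i'\le\rho_i$ for $i<l$. So the greedy procedure started at $\rho_0'$ outputs exactly $w$ and then stops. As $y$ varies, $\rho_0'$ fills a subinterval of $[0,R/q_{\min}]$ of length $\tau_w\theta_{\min}$. Different words give disjoint intervals. Hence $\sum_{w\in\mathcal G}\tau_w<\infty$.

Choose $l\geq 1$ so that the set $\mathcal G_l$ of words of length $l$ in $\mathcal G$ satisfies $\sum_{w\in\mathcal G_l}\tau_w\le\frac12$. If $U$ is small enough, there is $l'\ge l$ such that every word of $\mathcal W$ with at least $l'$ letters begins with a word of $\mathcal G_l$. Otherwise, since $\mathcal A$ is finite, we could extract a limit run whose first $l$ letters are not in $\mathcal G_l$.

Every final segment of a word in $\mathcal W$ is again in $\mathcal W$. Thus each word in $\mathcal W$ is a concatenation of words from $\mathcal G_l$, followed by one of the finitely many words with fewer than $l'$ letters. Since $\tau$ is multiplicative under concatenation, $\Sigma$ is bounded by a multiple of $\sum_j2^{-j}$. ∎

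We next show that a run of any length acts almost as a dilation.

**Lemma 6.** *If $U$ is small enough, then for every $j$ the maps $\Psi_w:=T_w/\tau_w$ are bounded in $C^j(U)$, uniformly over all words $w$. Moreover, $\Psi_w(0)=0$ and $D\Psi_w(0)=I$.*

*Proof.* Appending a letter $\alpha$ to $w$ gives
$$
\Psi_{w\alpha}=\Psi_w+e\circ\Psi_w,\qquad e(y):=\frac{\alpha}{(1-\alpha)\tau_w}N(\tau_wy).
$$
Since $N$ vanishes to second order, we have $\|e(y)\|\le C\tau_w\|y\|^2$ on $2U$ and $\|e\|_{C^j(2U)}\le C_j\tau_w$. Also, $\tau_w\le(1-\alpha_{\min})^l$ for a word with $l$ letters. For small $U$, induction on $l$ gives $\|\Psi_w(x)\|\le2\|x\|$. For $j\ge1$, the chain rule then gives
$$
\|D^j\Psi_{w\alpha}\|_\infty\le(1+C\tau_w)\|D^j\Psi_w\|_\infty+C_j'\tau_w\big(1+\|\Psi_w\|_{C^{j-1}}\big)^j .
$$
The factors $\tau_w$ decrease geometrically along any word, so the bounds follow by induction on $j$. The values at $0$ follow from $e(0)=0$ and $De(0)=0$. ∎

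These two lemmas exclude infinite runs almost everywhere.

**Lemma 7.** *If $U$ is small enough, the set of points of $U$ at which an infinite run starts, for some choice of penalty parameters, has measure zero.*

*Proof.* By Lemma 6 we may assume that each $T_w$ is injective on $U$, has Jacobian determinant at least $\tau_w^n/2$, and maps $U$ into $\mathbb B(2\tau_w\bar t)$. Then (16) gives $\operatorname{vol}(U\cap T_w^{-1}(W))\le C\tau_w$. For every $l$, the set in question is covered by these preimages, with $w\in\mathcal W$ of length $l$. By Lemma 5, their total volume tends to zero as $l\to\infty$. ∎

### 3.4 Generic solutions

It remains to exclude infinitely many finite runs. Put $m:=2n$ and $M:=4n^3$, and let $G^j$ denote the $j$th iterate of $G$. We call $x_*$ *generic* if the following conditions hold for every $u\in\mathbb R^n\setminus\{0\}$.

**(G1)** $G(u)\ne0$.

**(G2)** The polynomial $\det D(G^m)$ vanishes at $u$ to order at most $2^{n-1}$.

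**(G3)** $G^j(u)\in\ker J_*$ for at most $n-1$ indices $j\in\{0,\dots,M\}$.

By (15), these conditions depend only on the data
$$
\big(J_*,\ \nabla^2c(0),\ H_*,\ \nabla^3L_*(0)\big). \tag{17}
$$
Under (A1), the data range over an open subset of a finite-dimensional vector space. The following lemma justifies the terminology.

**Lemma 8.** *For each $1\le p<n$, there is a nonzero polynomial in the data (17) that vanishes whenever $x_*$ is not generic.*

*Proof.* By (15), the coefficients of $G$ are rational functions of the data, and their denominators do not vanish under (A1). Failure of (G1), (G2) or (G3) means that one of finitely many systems of homogeneous polynomial equations in $u$ has a nonzero solution. After clearing denominators, the coefficients of these systems are polynomials in the data.

By the main theorem of elimination theory [22, Ch. 8], the data for which such a system has a nonzero *complex* solution form an algebraic set. It therefore suffices to find one problem that satisfies (G1)–(G3) for all $u\in\mathbb C^n\setminus\{0\}$.

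*Step 1: the problem.* Let $S$ be the $n\times n$ Hilbert matrix. It is positive definite, and all its square submatrices are nonsingular. Let $E:=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ with $\varepsilon>0$, and let $x^{[2]}$ denote the componentwise square. Split $x=(y,z)$ with $z\in\mathbb R^p$, and partition $S$ and $E$ accordingly. Take
$$
f(x)=\tfrac12y^TS_{yy}^{-1}y+\tfrac13\sum_{i\le n-p}\varepsilon^iy_i^3+y^TS_{yy}^{-1}S_{yz}E_zz^{[2]},\qquad c(x)=z+(SEx^{[2]})_z .
$$
Then (A1) holds with $s_*=0$, $J_*=[0\ \ I]$ and $Y=0$. From (15) we obtain $G(x)=SEx^{[2]}$, so (G1) holds.

*Step 2: zero coordinates.* We claim that for small $\varepsilon$ and every complex $u\ne0$, the vectors $u,G(u),\dots,G^M(u)$ have at most $n-1$ zero coordinates in total.

Suppose that the claim fails along a sequence $\varepsilon\to0$, and write $x^j:=G^j(u)$. After passing to a subsequence, the following hold for $j\le M+1$. The zero pattern of $x^j$ is fixed, with $z_j$ zeros. The normalized vectors $x^j/\|x^j\|$ converge to some $a^j$, and the normalized vectors $E(x^j)^{[2]}/\|E(x^j)^{[2]}\|$ converge to some $b^j$.

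Let $n_j$ be the number of zero coordinates of $a^j$, and let $I_j$ be the support of $b^j$. The vector $a^{j+1}$ is a nonzero multiple of $Sb^j$. No square submatrix of $S$ is singular, so
$$
\#I_j\ge n_{j+1}+1 .
$$
Let $i^*:=\max I_j$. For any other $i\in I_j$, we have $x^j_i\ne0$ and $|x_i^j|^2=O(\varepsilon^{i^*-i})|x^j_{i^*}|^2$. Hence $a_i^j=0$. It follows that
$$
n_j\ge z_j+\#I_j-1\ge z_j+n_{j+1}.
$$
Summing gives $\sum_{j\le M}z_j\le n_0\le n-1$, a contradiction. This proves the claim. It also proves (G3), because every vector of $\ker J_*$ has last coordinate zero.

*Step 3: orders of vanishing.* Fix such an $\varepsilon$. Near a point $u$, use the local coordinate $x_i^2-u_i^2$ if $u_i\ne0$, and $x_i$ otherwise. Up to an affine change of variables in the target, $G$ squares the coordinates of the second kind and leaves the others unchanged. So for every nonzero polynomial $h$,
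$$
\operatorname{ord}_u(h\circ G)\le2\operatorname{ord}_{G(u)}h,
$$
and the factor $2$ can be omitted if $u$ has no zero coordinate.

Let $z_j$ now be the number of zero coordinates of $G^j(u)$. The polynomial $\det DG(x)$ is a nonzero multiple of $x_1\cdots x_n$. By the chain rule and Step 2,
$$
\operatorname{ord}_u\det D(G^m)\le\sum_{j<m}z_j2^{z_0+\dots+z_{j-1}}\le\sum_{j<m}(2^{z_j}-1)2^{z_0+\dots+z_{j-1}}\le2^{n-1}-1 .
$$
Thus (G2) holds. ∎

We group the iterations into blocks that contain $m$ full steps. For $\mathbf w=(w_1,\dots,w_m)\in\mathcal W^m$ and $t>0$, define
$$
F_{\mathbf w}:=N\circ T_{w_m}\circ\dots\circ N\circ T_{w_1},\qquad
t_{\mathbf w}:=t^{2^m}\prod_{i=1}^m\tau_{w_i}^{2^{m+1-i}},\qquad \beta:=2^{1-m}.
$$
The next lemma bounds the extent to which a block can concentrate volume.

**Lemma 9.** *Let (G2) hold. If $U$ is small enough, there is $C\ge1$ such that for all $t\le\bar t$, all $\mathbf w$ and all Borel sets $V$,*
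$$
\operatorname{vol}\{x:\ t/2\le\|x\|\le t,\ F_{\mathbf w}(x)\in V\}\le Ct^n\left(\frac{\operatorname{vol}(V\cap\mathbb B(Ct_{\mathbf w}))}{(Ct_{\mathbf w})^n}\right)^{\beta}. \tag{18}
$$

*Proof.* By Lemma 6, the maps $u\mapsto(\tau_wt)^{-2}N(T_w(tu))$ converge to $G$ as $t\to0$. The convergence holds in every $C^j$ norm on bounded sets and is uniform in $w$. Composing $m$ such maps shows that
$$
\Phi(u):=F_{\mathbf w}(tu)/t_{\mathbf w}
$$
converges to $G^m$ in the same sense, uniformly in $\mathbf w$. Let $\Omega:=\{u:\frac12\le\|u\|\le1\}$, $\nu:=2^{n-1}$ and $0<\lambda\le1$.

We use the following sublevel estimate [23, Prop. 2.1]. If $j\ge1$ and $|h^{(j)}|\ge b>0$ on an interval, then the subset on which $|h|\le\lambda$ has length at most $C_j(\lambda/b)^{1/j}$.

By (G2), $\Omega$ is covered by finitely many balls, on each of which some directional derivative of $\det D(G^m)$ of order $j\le\nu$ is bounded away from zero. For small $\bar t$, the same is true of $\det D\Phi$. The sublevel estimate and Fubini's theorem give
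$$
\operatorname{vol}\{u\in\Omega:\ |\det D\Phi(u)|\le\lambda\}\le C\lambda^{1/\nu},
$$
the case $j=0$ being immediate.

The maps $\Phi$ are uniformly bounded in $C^2(\mathbb B(2))$. Hence, if $|\det D\Phi(u)|>\lambda$, then $\Phi$ is injective with $|\det D\Phi|\ge\lambda/2$ on a ball about $u$ whose radius is a fixed multiple of $\lambda$. The rest of $\Omega$ is covered by $O(\lambda^{-n})$ such balls. Therefore every Borel set $V'$ satisfies
$$
\operatorname{vol}(\Omega\cap\Phi^{-1}(V'))\le C\lambda^{1/\nu}+C\lambda^{-n-1}\operatorname{vol}(V').
$$
If $0<\operatorname{vol}(V')\le1$, choose $\lambda$ so that $\lambda^{n+1+1/\nu}=\operatorname{vol}(V')$. Since $1+\nu(n+1)\le2^{2n-1}=1/\beta$, we get
$$
\operatorname{vol}(\Omega\cap\Phi^{-1}(V'))\le C\operatorname{vol}(V')^\beta .
$$
This bound is trivial if $\operatorname{vol}(V')>1$, and it follows by letting $\lambda\to0$ if $\operatorname{vol}(V')=0$. Finally, $\Phi(\Omega)\subset\mathbb B(C)$, and rescaling gives (18). ∎

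### 3.5 Quadratic convergence

A block raises the distance to the solution to the power $2^m$, while (18) loses only the exponent $\beta=2/2^m$. This gap gives the main result.

**Theorem 3.** *Let Assumptions (A1), (A2) and (A4) hold, and let Rule B be used. Suppose that $x_*$ is generic, or that $Q(u)\ne0$ for all $u\ne0$. Then there are a ball $U$ about $x_*$ and a set $\mathcal N\subset U$ of measure zero with the following property. For every $x_0\in U\setminus\mathcal N$ and every sequence of penalty parameters satisfying (A2),*
$$
\alpha_k=1\quad\text{for all sufficiently large }k,
$$
*and $x_k\to x_*$ Q-quadratically.*

*Proof.* Since $\|N(x)\|=O(\|x\|^2)$, it suffices to show that there are only finitely many rejections.

Suppose first that $Q$ vanishes only at $0$. By Lemma 7, almost every starting point leads to a full step. After any full step, (7) gives
$$
|r_{k+1}|\ge\Big(\min_{\|u\|=1}|Q(u)|-o(1)\Big)\Big/\omega_k^2>R .
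$$
So all later steps are full. From now on, let $x_*$ be generic.

*Step 1: the sets of returning points.* Put $V_0:=W$ and
$$
V_{j+1}:=\begin{cases}U\cap(N^m)^{-1}(V_j),&j<m,\\ U\cap\bigcup_{\mathbf w\in\mathcal W^m}F_{\mathbf w}^{-1}(V_j),&j\ge m.\end{cases}
$$
Here $N^m$ is the block in which all words are empty. We claim that for a sufficiently large constant $\Lambda$,
$$
\operatorname{vol}(V_j\cap\mathbb B(t))\le t^n(\Lambda t)^{2^j}\qquad\text{for all }j\ge0,\ t>0. \tag{19}
$$
For $j=0$, this is (16). Suppose that it holds for $j$, and let $t\le\bar t$. We have $t_{\mathbf w}^\beta\le t^2\prod_i\tau_{w_i}^{2\beta}$. By (18), the part of $V_{j+1}$ in the shell $t/2\le\|x\|\le t$ has volume at most
$$
Ct^n\big((\Lambda C)^\beta t^2\big)^{2^j}\sum_{\mathbf w}\prod_{i=1}^m\tau_{w_i}^{2^{j+1}\beta}.
$$
For $j<m$, the sum has the single term $1$. For $j\ge m$, we have $2^{j+1}\beta\ge1$, so the sum is at most $\Sigma^m$ by Lemma 5. Adding the shells with radii $t,t/2,\dots$ at most doubles the bound. Thus (19) holds for $j+1$ and $t\le\bar t$, provided that
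$$
2C\Sigma^m(\Lambda C)^\beta\le\Lambda^2 .
$$
This condition is independent of $j$ and holds for large $\Lambda$. The bound extends to $t>\bar t$ because $V_{j+1}\subset U$, and the claim is proved.

Let $U':=U\cap\mathbb B(1/(2\Lambda))$. By (19), $\sum_j\operatorname{vol}(V_j\cap U')<\infty$. By the Borel–Cantelli lemma, almost every point of $U'$ belongs to only finitely many $V_j$.

*Step 2: the exceptional set.* Let $\mathcal N_0$ be the union of $\{0\}$, the null set of Lemma 7 and the null set just obtained. Let $\mathcal N$ be the set of points of $U$ that some finite composition of the maps $N$ and $T_\alpha$, $\alpha\in\mathcal A$, sends into $\mathcal N_0$. The empty composition is included.

Each $T_\alpha$ is a diffeomorphism of $U$ onto its image, so preimages of null sets under $T_\alpha$ are null. The same holds for $N^m$ by (18). It also holds for $N$, because $N^{-1}(V)\subset(N^m)^{-1}(N^{m-1}(V))$ and smooth maps send null sets to null sets. Hence $\mathcal N$ is null. If $x_0\notin\mathcal N$, then no iterate lies in $\mathcal N_0$.

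*Step 3: long gaps.* Let $x_0\notin\mathcal N$, and suppose that there are infinitely many rejections. Every run is finite. So there are infinitely many maximal runs, separated by strings of full steps, which we call gaps. We claim that infinitely many gaps contain more than $m^2$ steps.

Otherwise, we can choose arbitrarily late groups of $n$ consecutive maximal runs whose $n-1$ gaps have fixed lengths between $1$ and $m^2$. We may assume that the direction at the start of the first run converges to a unit vector $u$. By Lemma 6, a run changes the direction by $o(1)$, whatever its length. By (G1), a full step changes a direction $u'$ into $G(u')/\|G(u')\|+o(1)$. Each run starts in $W$, so its limiting direction lies in $\ker J_*$. Thus $G^j(u)\in\ker J_*$ for $n$ distinct indices $j\le(n-1)m^2\le M$. This contradicts (G3).

*Step 4: conclusion.* For each run that follows a gap longer than $m^2$, count the full steps taken since $x_0$. Infinitely many of these counts lie in one residue class modulo $m$. Choose $l$ in this class so large that the iterate $x$ produced by the $l$th full step lies in $U'$.

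Consider such a run with count $l+jm$, where $j>m$. The iterations from $x$ to the start of this run form $j$ blocks, and the last $m$ of them consist of full steps only. The run starts in $V_0$, so $x\in V_j$. This holds for infinitely many $j$. Hence $x\in\mathcal N_0$, a contradiction. ∎

**Remark 1.** Suppose that $f$ and $c$ are real analytic on $\mathbb R^n$ and that $x_*$ is generic. Then the conclusion holds for almost every $x_0\in\mathbb R^n$ from which the iteration is well defined and converges to $x_*$. Indeed, for $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ the function $\det DT_\alpha$ is a quotient of analytic functions on $\mathbb R^n$, and it is not identically zero near $x_*$. It is therefore nonzero almost everywhere, and all preimages of $\mathcal N$ are null.

## 4 Examples

In this section, we show that both restrictions in Theorem 3 are needed. We then compare line searches with composite steps. The quantities $t$, $u$ and $r$ are measured from $x_*$, the norm $|\cdot|$ is the absolute value, and $\mu>|s_*|$ is fixed.

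### (I) The exceptional set can be nonempty

Consider Powell's problem [17], which is also tested in [12, 16]:
$$
f(x)=-x_1+\kappa(x_1^2+x_2^2-1),\qquad c(x)=x_1^2+x_2^2-1,\qquad \kappa\ge1. \tag{20}
$$
Here $x_*=(1,0)$, $s_*=\kappa-\frac12$, $\chi=\frac12$ and $q=1$. By Theorem 3, plain backtracking converges Q-quadratically from almost every nearby point, for every $\kappa$.

Let $\gamma=\frac12$. At $r=-1$, (6) gives $A(1)\ge2s_*-\frac12>0$ and $A(\frac12)<0$. So there is $\epsilon>0$ such that Rule B chooses $\alpha=\frac12$ whenever $|r+1|\le\epsilon$ and $t$ is small. By (10), such a step gives
$$
r^++1=2(r+1)+o(1).
$$

Take an arc of a small circle about $x_*$ along which $r$ runs from $-1-\epsilon$ to $-1+\epsilon$. Consider the points of the arc for which $r_k$ first leaves this interval upward, and those for which it first leaves downward. These two sets are disjoint, relatively open and nonempty. Since the arc is connected, some point belongs to neither. From that point $\alpha_k=\frac12$ for all $k$, and the convergence is only linear.

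### (II) Genericity cannot be omitted

Let $x=(y,z)$, $\eta=\gamma=\frac14$, $\mu=10$, and
$$
f(x)=\tfrac12y^2+yz^2+\tfrac12y^4+\tfrac53y^3z+\tfrac{11}{15}y^5,\qquad c(x)=z+y^2 .
$$
Assumption (A1) holds at $0$ with $s_*=0$. We have $G(y,z)=(z^2,y^2)$, which violates (G3). We show that every starting point near $0$ with $0<r<1.2$ leads to infinitely many rejections.

The inequality $c\ge0$ is preserved by every step. For bounded $r\ge0$ we have $z=(r-1+o(1))y^2$ and $A(1)=7.5(1.3-r)+o(1)$. So the full step is rejected if $r\le1.2$ and accepted if $r\ge1.35$. By (10), a rejection gives $r+\alpha_{\min}^2/2\le r^+\le2$. After finitely many rejections, a full step is therefore taken from a point $(y,z)$ with $0\le r\le2$.

At this point, $s(x)=2y^2+2yz+\frac53y^3+O(y^4)$. Multiply the first equation of (14) by the tangent vector $(1,-2y)$. Then the new point $(y^+,z^+)$ satisfies
$$
(1+O(y^2))y^++(2z+y^2)z^+=(z+y^2)^2+O(|y|^5),\qquad 2yy^++z^+=y^2 .
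$$
Hence $y^+=((r-1)^2+o(1))y^4$ and $z^+=(1+o(1))y^2$.

The ratio $r^+$ is large, so the next step is also full. It leads to $x^{++}=y^4((1,0)+o(1))$, and $c(x^{++})=(y^{++}-y^+)^2$. Therefore
$$
r^{++}=\big(1-(r-1)^2\big)^2+o(1)\in[0,1.2).
$$
The next full step is rejected, and the argument repeats. Thus Rule B fails to converge Q-superlinearly from an open set of starting points. Theorems 1 and 2 still apply to this problem.

### (III) Comparison with composite steps

We return to (20). Let $v:=-J^T(JJ^T)^{-1}c$ be the full vertical step, and let the unit vector $Z$ span $\ker J$. Consider the trial steps
$$
d(\lambda)=v-Z(Z^TBZ+\lambda)^{-1}Z^T(g+Bv),\qquad\lambda\ge0. \tag{21}
$$
Fix $\eta_1\in(0,1)$. Suppose that a step $d$ is accepted only if
$$
\phi(x,\mu)-\phi(x+d,\mu)\ge\max\big\{0,\ \eta_1\big(\mu|c|-g^Td-\tfrac12d^TBd\big)\big\}. \tag{22}
$$
Whenever its vertical step is full, $\mathrm{SSARC_qK}$ uses these steps and this ratio test, with shifts that are integer powers of $\sqrt{10}$.

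**Proposition 1.** *Consider the iteration (21)–(22) on problem (20), with any rule for choosing the shifts. Suppose that either*

- *(a) $\kappa\ge18/\eta_1^2$, and put $C:=4/\eta_1$; or*
- *(b) $\kappa\ge10$ and all shifts are integer powers of $\sqrt{10}$, and put $C:=4$.*

*Then there is an open set of starting points, with $x_*$ in its closure, from which*
$$
\|x_{k+1}-x_*\|\ge(1-C/\kappa)\|x_k-x_*\|\qquad\text{for all }k .
$$

*Proof.* Let $r\ge0$ be bounded, and put $\sigma:=1/(1+\lambda)$ and $b:=\mu+s_*\ge\kappa$. Then $B=I+O(t)$, $d(\lambda)=-\sigma tu+O(t^2)$ and $c(x+d)=\|d\|^2$. Up to $o(t^2)$, the actual and predicted reductions in (22) are
$$
t^2\big(\sigma-\tfrac12\sigma^2+b(r-\sigma^2)\big)\qquad\text{and}\qquad t^2\big(\sigma-\tfrac12\sigma^2+br\big).
$$
So an accepted step satisfies
$$
\sigma^2-\sigma/\kappa\le(1-\eta_1)r+o(1). \tag{23}
$$
If $\sigma\le\frac12$, it gives $t^+/t=1-\sigma+o(1)$ and $0\le r^+=\sigma^2/(1-\sigma)^2+o(1)$.

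In case (a), put $\bar\sigma:=3/(\eta_1\kappa)\le\eta_1/6$ and $\bar r:=(1+\eta_1/2)\bar\sigma^2$, and let $r\le\bar r$. For $\sigma\ge\bar\sigma$, the left side of (23) is at least $(1-\eta_1/3)\bar\sigma^2>(1-\eta_1)\bar r$. Hence $\sigma<\bar\sigma$. Then $r^+<\bar r$, because $(1-\eta_1/6)^{-2}<1+\eta_1/2$.

In case (b), let $\bar\lambda\ge10$ be the largest power of $\sqrt{10}$ that does not exceed $\kappa$. Put $\bar r:=2/\bar\lambda^2$, and let $r\le\bar r$. A shift smaller than $\bar\lambda$ gives $\sigma\ge2.4/\bar\lambda$, and then the left side of (23) exceeds $3/\bar\lambda^2$. Hence $\lambda\ge\bar\lambda$. It follows that $\sigma<\sqrt{10}/\kappa$ and $r^+\le\bar\lambda^{-2}+o(1)<\bar r$.

In both cases, the condition $0\le r\le\bar r$ is preserved near $x_*$, and the asserted inequality holds. The iterates remain near $x_*$ because
$$
\tfrac12t_k^2\le\phi(x_k,\mu)-f(x_*)\le\phi(x_0,\mu)-f(x_*).
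$$
So all points sufficiently close to $x_*$ with $0<r<\bar r$ have the required property. ∎

Proposition 1 agrees qualitatively with the slowdown for large $\kappa$ reported in [16]. The difference from a line search is the first term of the recursion for $r$ in (10). A line search retains part of the constraint violation, and the ratio $r$ grows until the full step is accepted. A full vertical step removes that term at every iteration.

## 5 Conclusions

We have shown that the Maratos effect is transient for line search SQP with a monotone exact penalty function. Near a generic solution, plain backtracking along the Newton direction converges Q-quadratically from almost every starting point, and both qualifications are necessary. For all superlinearly convergent directions, exact line search converges superlinearly over a fixed number of steps, and a safeguarded backtracking rule converges Q-superlinearly. For composite-step methods such as $\mathrm{SSARC_qK}$, the results suggest a remedy that needs no further linear algebra: keep the shift small and search along the whole step.

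These results are asymptotic. The transient phase may be long when the penalty parameter is large, so second-order corrections can still save iterations. Theorem 3 is proved for exact Hessians with least-squares multipliers. Whether it also holds for plain backtracking with the multipliers of the quadratic subproblem, or with quasi-Newton Hessians, remains open.
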